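# A Characterization of Estimation-Immune Specification Tests by Joint Exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a statistic *immune* if it has the same asymptotic law on the residuals of every uniformly consistent location–scale filter as on the true innovations. We characterize all tight immune statistics when the innovations are i.i.d. with a positive continuous density and von Mises-type tails. They are exactly the statistics that can be approximated by weighted counts of joint threshold exceedances with bounded weights, bounded order and bounded expected number. For statistics that are insensitive to rotations of the sample, each counted event has probability $O(1/n)$, and non-degenerate examples exist if and only if at least one tail is heavy. We also prove restrictions for filters of known accuracy and, under a completeness condition and a pathwise form of immunity, for filters that use only past data. Finally, with a heavy tail, the Portmanteau statistic of Hoga (2021) is immune when it uses order $\sqrt n$ extremes. Its limit is then of Poisson type, and it is not immune in its $\chi^2$ regime.

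## 1 Motivation

A location–scale model for a time series is usually checked by testing whether its standardized residuals look independent. The residuals carry estimation error, which typically changes the null distribution of the test. For autocorrelations of squared residuals, the correction depends on both the model and the estimator (Li and Mak, 1994; Berkes et al., 2003). No such correction is available when the volatility estimates come from a vendor, a nonparametric smoother or a learning algorithm whose error is not understood. A risk manager then needs a diagnostic that does not depend on how the residuals were made.

Extreme value methods are natural candidates. Estimation effects vanish for several residual-based tail estimators (Chan et al., 2007; Hill, 2015; Girard et al., 2021), and Davis et al. (2012) inspect joint exceedances of residuals to judge a GARCH fit. Hoga (2021) develops the latter idea into Portmanteau tests. His high-level condition on the residuals asks only that their location and scale errors vanish uniformly, with no rate. This raises a basic question. Which statistics can be used under so little information, and must they be built from extremes?

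Existing work treats one statistic at a time, and the general criterion of Randles (1982) concerns parametric nuisance. We answer the question for arbitrary tight statistics, assuming i.i.d. innovations with a regular density. Theorem 1 shows that a statistic is unaffected by every uniformly consistent filter if and only if it is approximately a weighted count of joint exceedances, with bounded weights, order and expected number. No smoothness, monotonicity, symmetry or bound on the lags is imposed on the statistic. Theorem 2 adds that, if the statistic does not single out particular dates, the exceedances must be rare, and it degenerates unless a tail is heavy. Joint extremes and heavy tails, the two ingredients of Hoga's approach, are therefore necessary.

Two further results allow for more information on the filter. Given a bound $\delta_n$ on its error, Theorem 3 shows that an immune statistic is asymptotically uncorrelated with lagged pairwise sums, except where the product of the two tail probabilities is of smaller order than $1/(n\delta_n^2)$. Theorem 4 considers errors that depend only on the past. Under a completeness condition, which normal and Student innovations satisfy, heavy tails remain necessary for the value of such a date-insensitive statistic to be both unaffected and non-degenerate.

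The characterization also determines how many extremes $k$ to use. Theorem 5 shows that, with a heavy tail, Hoga's statistic is immune for $k^2/n\to\lambda\in(0,\infty)$. It can diverge under a correct model when $k^2/n\to\infty$. Theorem 1 of Hoga (2021), as stated in the arXiv version, therefore needs an additional rate condition.

The core of Theorem 1 describes all bounded functions of independent Laplace variables that are Lipschitz for the maximum norm. The closest results come from the study of influences. Extending Friedgut (1998), Austin (2016) shows that Lipschitz functions on products of compact, connected, locally connected spaces essentially depend on boundedly many coordinates, and he notes the same for Gaussian measure. Keller et al. (2012) give related isoperimetric bounds and apply them to tests of a normal mean. Such conclusions fail for Laplace variables, as the sample maximum shows. Hatami (2012) covers all product spaces, but his approximants are arbitrary functions of coordinates selected by arbitrary measurable events, so they need not be stable under small perturbations. Our approximants are explicit and stable, which is what yields an equivalence. They resemble the sparse juntas of Dinur et al. (2017) on the biased cube. We obtain them by applying an argument of Bourgain (1999) in a basis supported on half-lines, which treats all threshold levels at once.

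Section 2 states the main results, Section 3 applies them to the Portmanteau test, and Section 4 concludes. The proofs are in the appendices.

## 2 Main Results

### 2.1 Location–Scale Model and Residuals

Let $Y_t=\mu_t+\sigma_t\varepsilon_t$, where $\mu_t$ and $\sigma_t>0$ are determined by the past and the $\varepsilon_t$ are i.i.d. with distribution function $F$. Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ and $p(x)=2\min\{F(x),1-F(x)\}$.

**Assumption 1.** $F$ has a continuous positive density $f$ on $\mathbb R$, and
$$w(x)=\frac{2(1+|x|)f(x)}{p(x)}\longrightarrow\alpha_\pm\in(0,\infty]\qquad\text{as }x\to\pm\infty .$$

A tail is *heavy* if its limit is finite and *light* otherwise. The heavy case is the von Mises condition used by Hoga (2021) and includes Student and skewed Student laws. Normal and Laplace tails are light.

A filter $(\widehat\mu_t,\widehat\sigma_t)$ produces the residuals
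$$\widehat\varepsilon_t=m_t+(1+s_t)\varepsilon_t,\qquad m_t=\frac{\mu_t-\widehat\mu_t}{\widehat\sigma_t},\quad s_t=\frac{\sigma_t}{\widehat\sigma_t}-1. \tag{1}$$
We measure their error by the metric
$$\rho(\boldsymbol x,\boldsymbol y)=\max_{t\le n}|\ell(x_t)-\ell(y_t)|,\qquad \ell(x)=\operatorname{sgn}(x)\log(1+|x|).$$
Random vectors $\widehat{\boldsymbol\varepsilon}\in\mathbb R^n$, defined jointly with $\boldsymbol\varepsilon$, are *consistent residuals* if $\rho(\widehat{\boldsymbol\varepsilon},\boldsymbol\varepsilon)=o_P(1)$. This is equivalent to $\max_t|\widehat\varepsilon_t-\varepsilon_t|/(1+|\varepsilon_t|)=o_P(1)$, and hence to a representation (1) with $\max_t(|m_t|+|s_t|)=o_P(1)$. It is the signed version of Hoga's Assumption 3 at the fitted model, once the initial residuals are discarded.

The errors may depend on the whole sample, as they do for any in-sample fit. Consistency alone says nothing more about them. In a nonparametric autoregression, for instance, the design points are distinct, so any small errors at these points are realized by some continuous curves with uniformly small error.

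**Definition 1.** A sequence of Borel functions $T_n:\mathbb R^n\to\mathbb R$ is *immune* if, for all consistent residuals,
$$E\varphi(T_n(\widehat{\boldsymbol\varepsilon}))-E\varphi(T_n(\boldsymbol\varepsilon))\to0\quad\text{for every bounded Lipschitz }\varphi. \tag{2}$$

Here $T_n$ may be a test statistic, a $p$-value or the indicator of a rejection region.

### 2.2 The Characterization

Let $x_0$ be the median of $F$. A *tail set* with threshold $u$ is a half-line $(u,\infty)$ with $u\ge x_0$, or $(-\infty,u)$ with $u\le x_0$. A *joint exceedance* of order $r$ is a set
$$\mathcal E=\{\boldsymbol x: x_{t_1}\in A_1,\dots,x_{t_r}\in A_r\}$$
with distinct dates $t_i$ and tail sets $A_i$. For $r=0$ it is $\mathbb R^n$.

**Definition 2.** A *$K$-count* is a finite sum $S=\sum_i c_i1_{\mathcal E_i}$ over joint exceedances of order at most $K$, such that
$$|c_i|\le K,\qquad\sum_iP\{\boldsymbol\varepsilon\in\mathcal E_i\}\le K,$$
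and every threshold $u$ satisfies $w(u)\le K$.

The number of terms is unrestricted. For large $K$, the last condition is void in a heavy tail, while in a light tail it keeps the thresholds bounded.

**Theorem 1.** *Suppose Assumption 1 holds and $T_n(\boldsymbol\varepsilon)=O_P(1)$. The following are equivalent.*

*(a) $T_n$ is immune.*

*(b) $T_n(\widehat{\boldsymbol\varepsilon})-T_n(\boldsymbol\varepsilon)=o_P(1)$ for all consistent residuals.*

*(c) For every $\eta>0$ there are a constant $K$ and $K$-counts $S_n$ such that, for all consistent residuals,*
$$\limsup_{n\to\infty}P\{|T_n(\widehat{\boldsymbol\varepsilon})-S_n(\widehat{\boldsymbol\varepsilon})|>\eta\}\le\eta .$$

The proof is in Appendix B. The essential point is that $K$ does not depend on $n$. Whatever its formula, an immune statistic is determined, to any given precision, by the occurrence of $O_P(1)$ joint exceedances.

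Theorem 1 admits statistics such as $T_n(\boldsymbol x)=x_1$, which are tied to one date. To exclude them, let $\tau\boldsymbol x=(x_2,\dots,x_n,x_1)$. We call $T_n$ *homogeneous* if $T_n(\tau\boldsymbol\varepsilon)-T_n(\boldsymbol\varepsilon)=o_P(1)$. For integers $1\le J_n\le n$, we say it *has range $J_n$* if
$$T_n(\tau^{j_n}\boldsymbol\varepsilon)-T_n(\boldsymbol\varepsilon)=o_P(1)\qquad\text{whenever }0\le j_n<J_n.$$
By the triangle inequality, every homogeneous statistic has some range $J_n\to\infty$. The usual fixed-lag Portmanteau statistics have range $n$, since a rotation alters only boundedly many summands.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) If $T_n$ is immune, has range $J_n$ and satisfies $T_n(\boldsymbol\varepsilon)=O_P(1)$, then in Theorem 1(c) every joint exceedance of positive order can be taken to have probability at most $K/J_n$.*

*(ii) If both tails are light, every immune homogeneous statistic with $T_n(\boldsymbol\varepsilon)=O_P(1)$ satisfies $T_n(\boldsymbol\varepsilon)=c_n+o_P(1)$ for some constants $c_n$.*

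*(iii) If at least one tail is heavy, there is an immune statistic of range $n$ with a non-degenerate limit law. Neither the statistic nor its limit law depends on $F$.*

Appendix C contains the proof. For range $n$, each counted event involves a tail set of probability at most $(K/n)^{1/K}$ once $n\ge K$. For a pair of tail sets of probability $k/n$ each, part (i) reads $k\le\sqrt{Kn}$. For normal innovations, part (ii) can also be derived from Austin's (2016) Gaussian result.

**Remark 1.** Theorem 2(ii) does not exclude conservative tests whose null rejection probability tends to zero. It excludes immune homogeneous tests with an asymptotic size strictly between zero and one.

### 2.3 Filters of Known Accuracy

For $\delta_n>0$, call $T_n$ *immune at accuracy $\delta_n$* if (2) holds for all residuals with $\rho(\widehat{\boldsymbol\varepsilon},\boldsymbol\varepsilon)\le\delta_n$. Pairwise diagnostics are built from sums
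$$U_n(\boldsymbol x)=\frac1{\sqrt n}\sum_{t=d_n+1}^n\big\{g_n(x_t,x_{t-d_n})-Eg_n(\varepsilon_1,\varepsilon_2)\big\},\qquad Eg_n^2(\varepsilon_1,\varepsilon_2)\le1,$$
with Borel kernels $g_n$ and lags $1\le d_n<n$.

**Theorem 3.** *Suppose Assumption 1 holds, $T_n$ is immune at accuracy $\delta_n$, and*
$$\lim_{c\downarrow0}\limsup_{n\to\infty}E\Big[g_n^2(\varepsilon_1,\varepsilon_2);\ p(\varepsilon_1)p(\varepsilon_2)<\frac c{n\delta_n^2}\Big]=0. \tag{3}$$
*Then $\operatorname{Cov}(\varphi(T_n(\boldsymbol\varepsilon)),U_n(\boldsymbol\varepsilon))\to0$ for every bounded Lipschitz $\varphi$. In particular, if (3) holds and $U_n$ itself is immune at accuracy $\delta_n$, then $U_n(\boldsymbol\varepsilon)=o_P(1)$.*

The proof is in Appendix D. If $n\delta_n^2\to\infty$, the region in (3) recedes into the tails. So for every guaranteed accuracy worse than the parametric one, a non-degenerate immune pairwise sum must draw on the extremes.

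**Remark 2.** The scale $1/(n\delta_n^2)$ is attained. Let both tails be heavy, fix the lag, and let $P\{|\varepsilon_1|>u_n\}=k/n\to0$ with $k^2/n\to\infty$. Take $g_n(x,y)=(n/k)1\{|x|>u_n,|y|>u_n\}$, so that $U_n(\boldsymbol\varepsilon)$ is asymptotically standard normal. Since $p(\varepsilon_1)$ is uniform, (3) holds if $\delta_nk/\sqrt n$ is bounded away from zero, and $U_n$ is then not immune at accuracy $\delta_n$. On the other hand, by (B.3) the expected number of summands that can change is $O(\delta_nk^2/n)$ for $\delta_n\le1$. Hence $U_n$ is immune at accuracy $\delta_n$ if $\delta_nk/\sqrt n\to0$.

### 2.4 Filters That Use Only the Past

For out-of-sample forecasts, the errors cannot depend on current or future innovations. Call the residuals (1) *predictable* if $(m_t,s_t)$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$, possibly depending on $n$. We call $T_n$ *stable under forecast errors* if
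$$T_n(\widehat{\boldsymbol\varepsilon})-T_n(\boldsymbol\varepsilon)=o_P(1)$$
for all predictable residuals with $\max_t\max\{|m_t|,|s_t|\}\le\delta_n$ and all $\delta_n\to0$. This is property (b) of Theorem 1 for a much smaller class of filters.

**Assumption 2.** For every $\delta\in(0,1/2)$ the following holds. If $g(m+(1+s)\varepsilon_1)$ is integrable with mean zero for almost all $(m,s)\in[-\delta,\delta]^2$, then $g=0$ almost everywhere.

Appendix A verifies this completeness condition for normal and Student innovations. Let $\boldsymbol\varepsilon^{[u]}$ be the sample winsorized at $\pm u$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and $T_n$ is homogeneous and stable under forecast errors. Then, for every $u>0$ and every bounded Lipschitz $\varphi$,*
$$\operatorname{Var}\big(E[\varphi(T_n(\boldsymbol\varepsilon))\mid\boldsymbol\varepsilon^{[u]}]\big)\to0 .$$
*If both tails are light, then $\operatorname{Var}\varphi(T_n(\boldsymbol\varepsilon))\to0$.*

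The proof is in Appendix E. Such a statistic is thus asymptotically independent of the entire winsorized sample, and for normal innovations it degenerates. We do not claim that the full characterization of Theorem 1 extends to predictable errors.

## 3 The Portmanteau Test for Residual Extremal Dependence

Let $|\widehat\varepsilon|_{(k+1)}$ be the $(k+1)$-th largest absolute residual. Let $N_d$ be the number of dates $t>d$ at which both $|\widehat\varepsilon_t|$ and $|\widehat\varepsilon_{t-d}|$ exceed it. For fixed $D$, the statistic of Hoga (2021), in its leading case $x=y=1$, is
$$\mathcal P_n=\frac n{k^2}\sum_{d=1}^D\Big(N_d-\frac{k^2}n\Big)^2 .$$

**Theorem 5.** *Suppose Assumption 1 holds and at least one tail is heavy.*

*(i) If $k^2/n\to\lambda\in(0,\infty)$, then for all consistent residuals $(N_1,\dots,N_D)$ converges in distribution to a vector of independent Poisson$(\lambda)$ variables. In particular, $\mathcal P_n$ is immune.*

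*(ii) If $k^2/n\to\infty$ and $k/n\to0$, there are predictable residuals with $m_t=0$ and $\max_t|s_t|\le\delta_n\downarrow0$ for which $\mathcal P_n\to\infty$ in probability.*

The proof is in Appendix F. Hoga's recommended $k=\lfloor0.11n^{0.99}\rfloor$ gives $k^2/n\approx5$ at $n=500$ and $k^2/n\approx21$ at $n=2000$. A bounded value of $k^2/n$ is therefore a reasonable description of how the test is used.

**Remark 3.** The residuals in (ii) have $s_t=\delta_n1\{|\varepsilon_{t-1}|>c\}$ for a constant $c$. They arise in the model $Y_t=\sigma_t(\theta)\varepsilon_t$ with
$$\sigma_t(\theta)=\big(1+a(\theta)1\{|Y_{t-1}|>c\}\big)^{-1},\qquad\theta^\circ=0,\quad\widehat\theta=n^{-1/2},$$
where $a$ is continuous, $a(0)=0$ and $a(n^{-1/2})=\delta_n$. With standardized Student innovations, Assumptions 1–4 of Hoga (2021) hold, but the $\chi^2_D$ limit fails. The gap is in the proof of his Lemma 3, which applies a moment inequality for centered variables to uncentered indicators. This example has a non-smooth parametrization. It does not contradict the $\chi^2$ limit for the smooth models in his Appendix A.

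## 4 Conclusion

For i.i.d. innovations satisfying Assumption 1, the tight statistics that tolerate every uniformly consistent filter are exactly the limits of bounded counts of joint exceedances. If no date is singled out, the exceedances must be rare, and a heavy tail is needed for a non-degenerate limit. Any other tight diagnostic needs further information on the filter, such as a rate, to keep its null distribution. A full characterization at a prescribed accuracy, or for predictable errors, remains open.

## Appendix A. Normal and Student Innovations

Assumption 1 holds with $\alpha_\pm=\infty$ for the normal law and $\alpha_\pm=\nu$ for Student's law with $\nu$ degrees of freedom. We check Assumption 2.

In the normal case, fix $s$ such that the mean vanishes for almost all $m\in[-\delta,\delta]$. The two-sided Laplace transform of $g(y)\exp\{-y^2/(2(1+s)^2)\}$ then vanishes on an interval, so $g=0$ almost everywhere.

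In the Student case, integrability for one $(m,s)$ gives $\int|g(y)|(1+|y|)^{-\nu-1}dy<\infty$. Hence $(m,\sigma)\mapsto Eg(m+\sigma\varepsilon_1)$ is real analytic on $\mathbb R\times(0,\infty)$. It vanishes on a set of positive measure, and so everywhere. As $\sigma\downarrow0$ it converges to $g(m)$ at every Lebesgue point $m$ of $g$.

## Appendix B. Proof of Theorem 1

Put $\zeta(x)=\operatorname{sgn}(x-x_0)\log(1/p(x))$. The variables $Z_t=\zeta(\varepsilon_t)$ are i.i.d. with density $e^{-|z|}/2$, and
$$d\zeta/d\ell=w\ge w_0:=\inf w>0.$$
We regard functions of $\boldsymbol x$ also as functions of $z_t=\zeta(x_t)$ and write $\partial_t=\partial/\partial z_t$. Expectations and norms refer to the law of the innovations unless stated otherwise. If $H$ is $L$-Lipschitz for $\rho$, then it is $(L/w_0)$-Lipschitz for the maximum norm in $\boldsymbol z$, and Rademacher's theorem gives
$$\sum_tw(x_t)|\partial_tH|\le L\quad\text{almost everywhere.} \tag{B.1}$$

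For Borel $H:\mathbb R^n\to[0,1]$, let $H^+(\boldsymbol x)$ and $H^-(\boldsymbol x)$ be its supremum and infimum over the closed $\rho$-ball of radius $\delta$ around $\boldsymbol x$. Set $\operatorname{osc}_\delta H=H^+-H^-$. The proof rests on three propositions, all under Assumption 1.

**Proposition 1.** *Let $H:\mathbb R^n\to[0,1]$ be Borel and $\delta,\gamma>0$.*

*(i) There are random vectors $\widehat{\boldsymbol\varepsilon}^\pm$ with $\rho(\widehat{\boldsymbol\varepsilon}^\pm,\boldsymbol\varepsilon)\le\delta$ and $EH(\widehat{\boldsymbol\varepsilon}^+)-EH(\widehat{\boldsymbol\varepsilon}^-)\ge E\operatorname{osc}_\delta H-\gamma$.*

*(ii) There is a function $\widetilde H$, $(2/\delta)$-Lipschitz for $\rho$, with $H^-\le\widetilde H\le H^+$ and $\sum_tw(x_t)|\partial_t\widetilde H|\le(2/\delta)\operatorname{osc}_\delta H$ almost everywhere.*

**Proposition 2.** *For all $L,\gamma>0$ there is $K=K(F,L,\gamma)$ with the following property. For every $n$ and every $H:\mathbb R^n\to[0,1]$ that is $L$-Lipschitz for $\rho$, there is a $K$-count $S$ with $\|H-S\|_2\le4\gamma$.*

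*If also $H=J^{-1}\sum_{i=0}^{J-1}H'\circ\tau^i$ for some $J\le n$ and Borel $H':\mathbb R^n\to[0,1]$, then the events of positive order in $S$ have probability at most $K/J$.*

**Proposition 3.** *If $S_n$ are $K$-counts with $K$ fixed, then $P\{S_n(\widehat{\boldsymbol\varepsilon})\ne S_n(\boldsymbol\varepsilon)\}\to0$ for all consistent residuals.*

**Proof of Theorem 1.** Clearly (b) implies (a). Applying (c) to both $\widehat{\boldsymbol\varepsilon}$ and $\boldsymbol\varepsilon$, and using Proposition 3, gives (b).

Assume (a), and let $H_n=\varphi(T_n)$ with $\varphi$ Lipschitz and $[0,1]$-valued. By Proposition 1(i) with $\gamma=1/n$, we have $E\operatorname{osc}_{\delta_n}H_n\to0$ for every sequence $\delta_n\to0$. A diagonal argument gives
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\operatorname{osc}_\delta H_n=0. \tag{B.2}$$
Hence $H_n(\widehat{\boldsymbol\varepsilon})-H_n(\boldsymbol\varepsilon)=o_P(1)$ for all consistent residuals. Choose $\varphi$ so that $2MH_n-M$ is $T_n$ truncated to $[-M,M]$. Since $M$ is arbitrary and $T_n(\boldsymbol\varepsilon)$ is tight, (b) follows.

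To obtain (c), fix $M$ with $\limsup_nP\{|T_n(\boldsymbol\varepsilon)|>M\}\le\eta/2$. For $\gamma>0$, use (B.2) to fix $\delta$ with $\limsup_nE\operatorname{osc}_\delta H_n\le\gamma$. Propositions 1(ii) and 2 give $K'$-counts $S_n'$, with $K'$ independent of $n$, such that $\limsup_nE|H_n-S_n'|\le5\gamma$. Then $S_n=2MS_n'-M$ is a $K$-count for some fixed $K$. For small $\gamma$, Markov's inequality yields
$$\limsup_nP\{|T_n(\boldsymbol\varepsilon)-S_n(\boldsymbol\varepsilon)|>\eta/2\}\le\eta.$$
Together with (b) and Proposition 3, this proves (c). ∎

### B.1 Proofs of Propositions 1–3

**Proof of Proposition 1.** The supremum of a bounded Borel function over the non-empty sections of a Borel set is universally measurable. It is attained up to any prescribed error by a universally measurable selector (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Applying this to $H$ and $-H$, and changing the selectors on a null set to make them Borel, proves (i).

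For (ii), set
$$\widetilde H(\boldsymbol x)=\int_0^1\min\Big\{1,\frac2\delta\,\rho(\boldsymbol x,\{H\le c\})\Big\}\,dc,$$
where the distance to the empty set is infinite. Each integrand is $(2/\delta)$-Lipschitz. On the ball of radius $\delta/2$ around $\boldsymbol x$, the integrand is identically one if $c<H^-(\boldsymbol x)$ and identically zero if $c\ge H^+(\boldsymbol x)$. Thus $H^-\le\widetilde H\le H^+$, and $\widetilde H$ has Lipschitz constant at most $(2/\delta)\operatorname{osc}_\delta H(\boldsymbol x)$ on that ball. ∎

For Proposition 2 we need a basis. Fix $h\in(0,1/2]$ and an integer $j_*\ge1$, and put $b=1-e^{-h}$. Let $\psi_0(z)=\operatorname{sgn}(z)/2$ and $O_0=\mathbb R$. For $1\le j\le j_*$, let
$$\psi_j(z)=1\{z>jh\}-e^{-h}1\{z>(j-1)h\},\qquad O_j=((j-1)h,\infty),$$
and set $\psi_{-j}(z)=\psi_j(-z)$ and $O_{-j}=-O_j$.

Cut the line successively at $0,h,-h,2h,-2h,\dots,-j_*h$. This defines a filtration in which the cut at $jh$ splits the atom $O_j$. The function $\psi_j$ is constant on the two parts, vanishes elsewhere and has mean zero under the Laplace law. So the $\psi_j$ are martingale differences. Together with $1$, they form an orthogonal basis for the final $\sigma$-field $\mathcal G$. Moreover, $b\le|\psi_j|\le1$ almost everywhere on $O_j$. Let $\Delta_j$ be the orthogonal projection onto $\psi_j$, and let $\Delta_{tj}$ be this operator acting in coordinate $t$.

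An *index* $v$ is a set of pairs $(t,j)$ with distinct dates $t$. Put
$$\psi_v(\boldsymbol z)=\prod_{(t,j)\in v}\psi_j(z_t),\qquad O_v=\{\boldsymbol z:z_t\in O_j\text{ for all }(t,j)\in v\}.$$
For a bounded function $G$, let $G_v$ be its orthogonal projection onto $\psi_v$. For an integer $r\ge1$, write $Q(G)=(\sum_{|v|\le r}G_v^2)^{1/2}$.

**Lemma 1.** *There is $C_h$, depending only on $h$, such that for Lipschitz $g:\mathbb R\to\mathbb R$, $q\in\{4/3,2\}$ and any set $\mathcal J\subset\{-j_*,\dots,j_*\}$,*
$$\sum_{j\in\mathcal J}\|\Delta_jg\|_q^q\le C_hE\Big[|g'(Z_1)|^q;\ Z_1\in\bigcup_{j\in\mathcal J}O_j\Big].$$

**Lemma 2.** *For bounded $G$ and $q\in\{4/3,4\}$, we have $\|Q(G)\|_q\le11^r\|G\|_q$.*

**Proof of Proposition 2.** Put $L_0=L/w_0$. Choose $h$ with $L_0h\le\gamma$, and then $j_*$ with $ne^{-j_*h}\le\gamma^2$. No constant below depends on $n$ or $j_*$.

Write $H_v=c_v\psi_v$ and $H^\circ=\sum_vH_v=E[H\mid\mathcal G^{\otimes n}]$. Outside an event of probability at most $\gamma^2$, the atom containing $\boldsymbol Z$ is a cube of side $h$. Hence $\|H-H^\circ\|_2\le2\gamma$. We now discard three classes of indices, each of squared $L^2$-mass at most $\gamma^2$.

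*Step 1: high orders.* Lemma 1, Fubini's theorem and (B.1) give
$$\sum_{t,j}\|\Delta_{tj}H\|_q^q\le C_hE\sum_t|\partial_tH|^q\le C_hL_0^q,\qquad q\in\{4/3,2\}.$$
The projection $(\Delta_{tj}H)_v$ equals $H_v$ if $(t,j)\in v$ and is zero otherwise. By Bessel's inequality, $\sum_v|v|\,\|H_v\|_2^2\le C_hL_0^2$. Fix $r\ge C_hL_0^2/\gamma^2$ and discard all $v$ with $|v|>r$.

*Step 2: remote levels in a light tail.* Let $\mathcal J$ consist of the $j$ for which $w\circ\zeta^{-1}\ge W$ throughout $O_j$. By Lemma 1 and (B.1),
$$\sum_t\sum_{j\in\mathcal J}\|\Delta_{tj}H\|_2^2\le C_hE\sum_t|\partial_tH|^21\{w(\varepsilon_t)\ge W\}\le C_hL^2/W^2.$$
Fix $W$ so that this is at most $\gamma^2$, and discard all $v$ that use a level in $\mathcal J$. In a light tail only boundedly many levels remain, and in a heavy tail $w$ is bounded. So $w$ is bounded at all remaining thresholds by a constant depending on $F$, $W$ and $h$.

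*Step 3: small coefficients.* This step is Bourgain's (1999) argument, with the pairs $i=(t,j)$ in place of coordinates. Let
$$Q_i=Q(\Delta_{tj}H)=\Big(\sum_{v\ni i,\,|v|\le r}H_v^2\Big)^{1/2}.$$
By Lemma 2 and Step 1,
$$\sum_iEQ_i^{4/3}\le B:=11^{4r/3}C_hL_0^{4/3}.$$
For $a>0$, the random set $I=\{i:Q_i>a\}$ therefore satisfies $E|I|\le Ba^{-4/3}$. For $M,\theta>0$ we have, pointwise,
$$\sum_{|v|\le r,\ |c_v|\le\theta}H_v^2\le a^{2/3}\sum_iQ_i^{4/3}+(M+1)^r\theta^2+Q(H)^21\{|I|>M\}.$$
Indeed, the indices not contained in $I$ contribute at most $\sum_{i\notin I}Q_i^2$, which is bounded by the first term. If $|I|\le M$, at most $(M+1)^r$ indices of size at most $r$ are contained in $I$.

Lemma 2 gives $\|Q(H)\|_4\le11^r$. By the Cauchy–Schwarz inequality, the right-hand side has expectation at most
$$Ba^{2/3}+(M+1)^r\theta^2+11^{2r}\big(Ba^{-4/3}/M\big)^{1/2}.$$
Choose $a$ small, then $M$ large, then $\theta$ small, so that this is at most $\gamma^2$. Discard all $v$ with $|c_v|\le\theta$.

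*Step 4: the remainder is a count.* Let $\mathcal V$ be the set of remaining indices and $S=\sum_{v\in\mathcal V}c_v\psi_v$. Then $\|H-S\|_2\le(2+\sqrt3)\gamma\le4\gamma$. For $v\in\mathcal V$ we have $b^r\le|\psi_v|\le1$ almost everywhere on $O_v$, so
$$|c_v|\le\frac{E|\psi_v|}{E\psi_v^2}\le b^{-r},\qquad P(O_v)\le\theta^{-2}b^{-2r}\|H_v\|_2^2 .$$
In particular, $\sum_{v\in\mathcal V}P(O_v)\le\theta^{-2}b^{-2r}$. Each $\psi_j$ is a combination of the indicators of two tail sets contained in $O_j$, with coefficients of modulus at most one. Multiplying out writes $\psi_v$ as such a combination of $2^{|v|}$ joint exceedances of order $|v|$ contained in $O_v$. With Step 2, this shows that $S$ is a $K$-count for some $K=K(F,L,\gamma)$.

Finally, let $H$ be an average of $J\le n$ rotations of $H'$. A non-empty index $v$ is fixed by at most $|v|$ of the $n$ rotations. So no index appears more than $|v|$ times among $J$ consecutive rotations of $v$. The Cauchy–Schwarz and Bessel inequalities give $\|H_v\|_2^2\le|v|\,\|H'\|_2^2/J$. Hence $P(O_v)\le\theta^{-2}b^{-2r}r/J$ for all non-empty $v\in\mathcal V$. ∎

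**Proof of Proposition 3.** By Assumption 1, $w$ is bounded by some $W$ on the points within $\ell$-distance one of $\{w\le K\}$. Let $\delta\le1$. Let $A$ be a tail set whose threshold $u$ has $w(u)\le K$, and let $I$ be the set of points within $\ell$-distance $\delta$ of $u$. Then $\zeta(I)\subset[\zeta(u)-W\delta,\zeta(u)+W\delta]$. Since $P\{\varepsilon_1\in A\}=e^{-|\zeta(u)|}/2$, it follows that
$$P\{\varepsilon_1\in I\}\le\kappa P\{\varepsilon_1\in A\},\qquad\kappa=2W\delta e^{W\delta}.$$

Let $\mathcal E$ be one of the counted events. If $\operatorname{osc}_\delta1_{\mathcal E}(\boldsymbol\varepsilon)=1$, then every $\varepsilon_{t_i}$ lies in $A_i\cup I_i$, and at least one lies in $I_i$. By independence,
$$E\operatorname{osc}_\delta1_{\mathcal E}\le K\kappa(1+\kappa)^KP\{\boldsymbol\varepsilon\in\mathcal E\}. \tag{B.3}$$
Summing over the events gives
$$P\{S_n(\widehat{\boldsymbol\varepsilon})\ne S_n(\boldsymbol\varepsilon)\}\le P\{\rho(\widehat{\boldsymbol\varepsilon},\boldsymbol\varepsilon)>\delta\}+K^2\kappa(1+\kappa)^K.$$
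Let $n\to\infty$ and then $\delta\downarrow0$. ∎

### B.2 Proofs of Lemmas 1–2

**Proof of Lemma 1.** We have $\Delta_jg=c_j\psi_j$, where $c_j$ is the difference between the conditional means of $g$ on the two parts of $O_j$. Integration by parts gives $c_0=2Eg'(Z_1)$. For $j\ge1$ and $a=(j-1)h$, it gives
$$c_j=\int_a^\infty g'(z)\big[P\{Z_1>z\mid Z_1>a+h\}-P\{Z_1>z\mid a<Z_1\le a+h\}\big]dz .$$
The bracket lies between $0$ and $e^he^{-(z-a)}$. Using symmetry for $j<0$, we get $|c_j|\le2E[|g'(Z_1)|\mid Z_1\in O_j]$ for all $j$.

Let $g_*$ equal $|g'|$ on $\bigcup_{j\in\mathcal J}O_j$ and zero elsewhere. Let $g^*$ be the maximum of its conditional expectations along the filtration. Then $|c_j|\le2g^*$ on $O_j$ for $j\in\mathcal J$. For $j\ne0$, the bounded one of the two parts of $O_j$ has probability $bP(O_j)$, and these parts are disjoint. Therefore
$$\sum_{j\in\mathcal J}\|\Delta_jg\|_q^q\le\sum_{j\in\mathcal J}|c_j|^qP(O_j)\le2^q(1+b^{-1})E(g^*)^q .$$
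Doob's inequality $\|g^*\|_q\le\frac q{q-1}\|g_*\|_q$ completes the proof. ∎

**Proof of Lemma 2.** We adapt the randomization method presented by O'Donnell (2014, Section 10.4). For signs $\omega=(\omega_j)$, define the one-dimensional operator
$$R_\omega g=Eg+\frac16\sum_j\omega_j\Delta_jg.$$
Put $a=Eg$, $X=\sum_j\Delta_jg$ and $X'=\sum_j\omega_j\Delta_jg$. Both sums have mean zero and the same variance. Changing the signs of martingale differences multiplies the $L^4$-norm of their sum by at most three (Burkholder, 1984), so $EX'^4\le81EX^4$.

The inequalities $4|ay^3|\le2a^2y^2+2y^4$ and $4|ay^3|\le5a^2y^2+\frac45y^4$ give
$$E(a+X'/6)^4\le a^4+\tfrac29a^2EX^2+\tfrac3{16}EX^4\le a^4+a^2EX^2+\tfrac15EX^4\le E(a+X)^4 .$$
Since $a+X=E[g\mid\mathcal G]$, the operator $R_\omega$ is a contraction on $L^4$. It is self-adjoint, so it is also a contraction on $L^{4/3}$. Applying it in each coordinate, with signs $\omega_{tj}$, gives
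$$\Big\|\sum_v6^{-|v|}\omega_vG_v\Big\|_q\le\|G\|_q,\qquad\omega_v=\prod_{(t,j)\in v}\omega_{tj}.$$

Now let the signs be independent and uniform. Bonami's (1970) inequality states that, for real numbers $a_v$,
$$\Big(\sum_v3^{-|v|}a_v^2\Big)^{1/2}\le\Big(E_\omega\Big|\sum_va_v\omega_v\Big|^{4/3}\Big)^{3/4}.$$
The right-hand side only grows if the exponent $4/3$ is replaced by $4$. Apply this for each fixed $\boldsymbol z$ with $a_v=6^{-|v|}G_v(\boldsymbol z)$, and integrate the $q$-th power. We obtain $\|(\sum_v108^{-|v|}G_v^2)^{1/2}\|_q\le\|G\|_q$. The claim follows because $108<11^2$. ∎

## Appendix C. Proof of Theorem 2

(i) In the proof of Theorem 1, replace the Lipschitz approximation $\widetilde H_n$ by $\overline H_n=J_n^{-1}\sum_{0\le j<J_n}\widetilde H_n\circ\tau^j$. This function is still $(2/\delta)$-Lipschitz. Since $\tau$ preserves the law of $\boldsymbol\varepsilon$,
$$E|\overline H_n-H_n|\le E|\widetilde H_n-H_n|+\max_{j<J_n}E|H_n\circ\tau^j-H_n|,$$
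and the last term tends to zero. The second part of Proposition 2 gives the claim.

(ii) Apply (i) with a range $J_n\to\infty$. With two light tails, the thresholds of a $K$-count lie in a bounded set. Each event then has probability at least some $c(F,K)>0$. For large $n$, no event of positive order can remain, so $S_n$ is constant. As $\eta$ is arbitrary, $T_n(\boldsymbol\varepsilon)$ differs from its median by $o_P(1)$.

(iii) Take $N_1$ from Section 3 with $k=\lfloor\sqrt n\rfloor$. By Theorem 5(i), it is immune with a Poisson$(1)$ limit. A rotation removes at most one adjacent pair and creates at most one. Each of these consists of two exceedances with probability at most $(k/n)^2$. So $N_1$ has range $n$. ∎

## Appendix D. Proof of Theorem 3

Each summand of $U_n$ is dependent on at most two others, so $\operatorname{Var}U_n\le3Eg_n^2$. By this bound and (3), we may assume that $g_n$ vanishes where $p(x)p(y)<c/(n\delta_n^2)$, for a fixed $c>0$. We may also take $\varphi$ to be $[0,1]$-valued.

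Let $H=\varphi(T_n)$ and $o_n=E\operatorname{osc}_{\delta_n}H$. Proposition 1(i) shows that $o_n\to0$. Take $\widetilde H$ from Proposition 1(ii) with $\delta=\delta_n$. Since $\|H-\widetilde H\|_2^2\le o_n$, it suffices to prove that $\operatorname{Cov}(\widetilde H,U_n)\to0$.

Work in the coordinates $\boldsymbol z$, and define the bounded Lipschitz function
$$G(z,z')=\sum_{t>d_n}\big(E[\widetilde H\mid Z_t=z,Z_{t-d_n}=z']-E\widetilde H\big).$$
It has mean zero under the density $\pi(z,z')=e^{-|z|-|z'|}/4$. Moreover,
$$A:=\int(|\partial_1G|+|\partial_2G|)\pi\le2E\sum_t|\partial_t\widetilde H|\le\frac{4o_n}{w_0\delta_n}.$$

For a Laplace variable $Z$ and Lipschitz $g$, Fubini's theorem gives $E|g(Z)-g(0)|\le E|g'(Z)|$. Hence $E|g(Z)-Eg(Z)|\le2E|g'(Z)|$. Applying this in both coordinates gives $\int|G|\pi\le2A$. As $|\partial_i\pi|=\pi$, we get $\int|\partial_i(G\pi)|\le3A$ for $i=1,2$.

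The value $|G\pi|(z,z')$ is bounded by the integral of $|\partial_1(G\pi)|$ along the horizontal line through $(z,z')$. It is also bounded by the integral of $|\partial_2(G\pi)|$ along the vertical line. Multiplying and integrating gives Gagliardo's inequality $\int(G\pi)^2\le9A^2$.

Where $g_n\ne0$, we have $\pi\ge c/(4n\delta_n^2)$. So $\int g_n^2\,dz\,dz'\le4n\delta_n^2/c$, and
$$|\operatorname{Cov}(\widetilde H,U_n)|=\frac1{\sqrt n}\Big|\int G\pi g_n\Big|\le\frac{6A\delta_n}{\sqrt c}\le\frac{24\,o_n}{w_0\sqrt c}\to0 .$$

For the last assertion, take $T_n=U_n$ and let $\varphi$ be truncation to $[-1,1]$. The covariance then equals $E\min\{U_n^2,|U_n|\}$. ∎

## Appendix E. Proof of Theorem 4

Fix $\delta\in(0,1/2)$. Let $\vartheta_t=(m_t,s_t)$ be i.i.d. uniform on $[-\delta,\delta]^2$ and independent of $\boldsymbol\varepsilon$. Put $X_t=m_t+(1+s_t)\varepsilon_t$, and let $F_X$ be its law. Define operators from $L^2(F_X)$ to $L^2(F)$ by
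$$\mathsf A_ug=E[g(X_1)\mid\varepsilon_1^{[u]}],\qquad 0<u\le\infty,$$
where $\varepsilon_1^{[\infty]}=\varepsilon_1$.

**Lemma 3.** *Under Assumption 1, $\mathsf A_u$ is compact for $u<\infty$, and also for $u=\infty$ if both tails are light. Moreover, $\|\mathsf A_ug\|_2<\|g\|_2$ for every non-constant $g$.*

**Proof of Theorem 4.** Fix $u<\infty$, or $u=\infty$ if both tails are light. Let $H=\varphi(T_n)$ take values in $[0,1]$, and fix $\eta\in(0,1/2)$. We show that any dependence of $H$ on $\boldsymbol\varepsilon^{[u]}$ could be exploited by biasing the errors sequentially. The idea is akin to the tampering attacks of Austrin et al. (2014).

By a diagonal argument, there is $\delta\in(0,1/2)$ such that, for all large $n$,
$$E|H(\widehat{\boldsymbol\varepsilon})-H(\boldsymbol\varepsilon)|\le\eta \tag{E.1}$$
for all predictable errors with values in $[-\delta,\delta]^2$. By conditioning, the errors may also depend on independent random numbers. In particular, (E.1) holds for $\widehat{\boldsymbol\varepsilon}=\boldsymbol X$.

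*Step 1: reduction to a polynomial.* Let $J_n\to\infty$ be a range of $T_n$, and put $\overline H=J_n^{-1}\sum_{0\le j<J_n}H\circ\tau^j$. For large $n$,
$$E|\overline H(\boldsymbol X)-H(\boldsymbol\varepsilon)|\le2\eta,\qquad E|\overline H(\boldsymbol X)-H(\boldsymbol X)|\le3\eta. \tag{E.2}$$
Thus $E[H(\boldsymbol\varepsilon)\mid\boldsymbol\varepsilon^{[u]}]$ is within $\sqrt{2\eta}$ of $\mathsf A_u^{\otimes n}\overline H$ in $L^2$. As $\eta$ is arbitrary, it suffices to prove
$$\limsup_n\operatorname{Var}(\mathsf A_u^{\otimes n}\overline H)\le10\eta^{1/4}. \tag{E.3}$$

Let $e_0=1,e_1,e_2,\dots$ be an orthonormal eigenbasis of $\mathsf A_u^*\mathsf A_u$, with eigenvalues $\kappa_j$. By Lemma 3, $\sup_{j\ge1}\kappa_j<1$, and only finitely many $\kappa_j$ exceed $\eta$. Expand $\overline H=\sum_va_ve_v$ in $L^2(F_X^{\otimes n})$. Here $v$ runs over sets of pairs $(t,j)$ with distinct dates and $j\ge1$, and $e_v$ and $\kappa_v$ denote the corresponding products.

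Let $\Phi$ be the part of this expansion with $v\ne\emptyset$ and $\kappa_v>\eta$. These indices have $|v|\le r$ and involve only $e_1,\dots,e_{j_*}$, where $r$ and $j_*$ do not depend on $n$. We have $\|\Phi\|_2\le1/2$ and, using (E.2),
$$\operatorname{Var}(\mathsf A_u^{\otimes n}\overline H)=\sum_{v\ne\emptyset}\kappa_va_v^2\le\eta+\|\Phi\|_2^2\le\eta+\sqrt{3\eta}+E[H(\boldsymbol X)\Phi(\boldsymbol X)]. \tag{E.4}$$
Each $a_v$ is an average of $J_n$ coefficients of $H$. By Jensen's and Bessel's inequalities, for every date $t$,
$$\sum_{|v|\le r,\ v\text{ involves }t}a_v^2\le r/J_n. \tag{E.5}$$

*Step 2: a martingale with small increments.* Consider the functions $E[\beta(\vartheta_1)\mid X_1]$ with $\beta$ bounded and centered. They are dense among the centered functions in $L^2(F_X)$. Indeed, a centered $g$ orthogonal to all of them has $E[g(X_1)\mid\vartheta_1]=0$, so $g=0$ by Assumption 2.

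Replace each $e_j$ in $\Phi$, $1\le j\le j_*$, by such an approximation $\widetilde e_j=E[\beta_j(\vartheta_1)\mid X_1]$, and call the result $\widetilde\Phi$. Terms with different sets of dates remain orthogonal. On each set of dates, the replacement is a tensor product of at most $r$ operators close to the identity on the span of $e_1,\dots,e_{j_*}$. So the $\beta_j$ can be chosen independently of $n$ with $\|\widetilde\Phi-\Phi\|_2\le\eta$. In particular, $\|\widetilde\Phi\|_2\le1$.

Grouping the terms by their last date gives
$$\widetilde\Phi=\sum_t\xi_t,\qquad\xi_t=\sum_{j=1}^{j_*}A_{tj}\widetilde e_j(X_t),$$
where $A_{tj}$ is a polynomial of the same kind in $X_1,\dots,X_{t-1}$, of degree less than $r$ and possibly with a constant term.

Martingale differences $\xi'_t$ satisfy $\|\sum_t\xi'_t\|_4^2\le C\sum_t\|\xi'_t\|_4^2$, by Burkholder's square function inequality and Minkowski's inequality. The $\widetilde e_j$ are bounded. By induction on the degree, $\|A_{tj}\|_4^2$ is therefore at most a constant, independent of $n$, times the sum of the squared coefficients of $A_{tj}$. With (E.5) and $\sum_va_v^2\le1$, this gives $\sum_{t,j}EA_{tj}^4=O(1/J_n)$. Hence $\max_{t,j}|A_{tj}|=o_P(1)$.

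Put $M=\eta^{-1/2}$. Let $\chi_t$ be the indicator of the event
$$\max_{i\le t}\sum_j|A_{ij}|\,\|\beta_j\|_\infty\le1,\qquad\sum_{i\le t}E[\xi_i^2\mid X_1,\dots,X_{i-1}]\le M .$$
Then $\chi_t$ is predictable and non-increasing, and $P\{\chi_n=0\}\le1/M+o(1)$. By the Cauchy–Schwarz inequality, $\Phi^*=\sum_t\chi_t\xi_t$ satisfies
$$E|\Phi^*-\Phi|\le\eta+M^{-1/2}+o(1). \tag{E.6}$$

*Step 3: biased errors.* Put $\lambda=\eta^{3/4}$. Generate residuals sequentially by drawing the error at date $t$ from the density $1+\lambda\chi_t\sum_jA_{tj}\beta_j(\cdot)$ with respect to the uniform law on $[-\delta,\delta]^2$. Here $\chi_t$ and $A_{tj}$ are evaluated at the residuals already produced. These are randomized predictable errors. The resulting residual vector has density $\Pi_n$ with respect to the law of $\boldsymbol X$, where
$$\Pi_t=\prod_{i\le t}(1+\lambda\chi_i\xi_i).$$
Applying (E.1) to both the biased and the uniform errors gives $|E[H(\boldsymbol X)(\Pi_n-1)]|\le2\eta$.

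The conditional variances of the $\chi_t\xi_t$ sum to at most $M$, so $E\Pi_n^2\le e^{\lambda^2M}$. Also
$$\Pi_n-1-\lambda\Phi^*=\lambda\sum_t(\Pi_{t-1}-1)\chi_t\xi_t.$$
Since $\lambda^2M=\eta<1$, Doob's inequality gives
$$E(\Pi_n-1-\lambda\Phi^*)^2\le4\lambda^2M(e^{\lambda^2M}-1)\le9\eta^2 .$$
Thus $E[H(\boldsymbol X)\Phi^*]\le5\eta/\lambda=5\eta^{1/4}$. By (E.4) and (E.6), the left-hand side of (E.3) is at most $2\eta+\sqrt{3\eta}+6\eta^{1/4}\le10\eta^{1/4}$. ∎

### E.1 Proof of Lemma 3

Let $u<\infty$. Given $\varepsilon_1=x\in[-u,u]$, the variable $X_1$ has a density bounded by $1/(2\delta)$ and supported in $[-2u-1,2u+1]$. The density of $F_X$ is bounded away from zero on this interval. Hence $1_{[-u,u]}\mathsf A_\infty$ is a Hilbert–Schmidt operator. It differs from $\mathsf A_u$ by an operator of rank at most two, so $\mathsf A_u$ is compact.

Now let both tails be light. It suffices to show that $\|1_{(u,\infty)}\mathsf A_\infty\|\to0$ as $u\to\infty$, since the lower tail is treated in the same way. Fix $\gamma\in(0,1)$, and split $\mathsf A_\infty$ according to whether $s_1$ exceeds $s_*=\delta(1-2\gamma)$. By the Cauchy–Schwarz inequality, the part with $s_1>s_*$ has norm at most $\sqrt\gamma$. By Jensen's inequality, the other part, restricted to $(u,\infty)$, has squared norm at most
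$$\sup_{y>u/2-1}P\{s_1\le s_*\mid X_1=y\}.$$

Given $m_1$ and $X_1-m_1=y'>0$, the innovation has density proportional to $f(x)/x$ on $[y'/(1+\delta),y'/(1-\delta)]$. The ratio of these endpoints is at most three. With $\overline F=1-F$, the conditional probability of $s_1\le s_*$ is therefore at most
$$\frac{3\,\overline F(y'/(1+s_*))}{\overline F(y'/(1+\delta))-\overline F(y'/(1-\delta))}.$$
This tends to zero as $y'\to\infty$, because $w(x)\to\infty$ implies $\overline F(cx)/\overline F(x)\to0$ for all $c>1$. Letting $\gamma\downarrow0$ proves compactness.

Finally, if $\|\mathsf A_ug\|_2=\|g\|_2$, then $g(X_1)$ is almost surely a function of $\varepsilon_1$. Given $\varepsilon_1=x$, the density of $X_1$ is positive on $(x-\delta,x+\delta)$. So $g$ is almost everywhere constant on almost every such interval, and hence on $\mathbb R$. ∎

## Appendix F. Proof of Theorem 5

The function $\overline G(y)=P\{|\varepsilon_1|>y\}$ is regularly varying with index $-\alpha$, where $\alpha=\min\{\alpha_+,\alpha_-\}<\infty$.

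(i) Define $u_n$ by $\overline G(u_n)=k/n$. Chebyshev's inequality and regular variation give $|\varepsilon|_{(k+1)}/u_n\to1$ in probability. For some $\delta_n\to0$, with probability tending to one,
$$(1-\delta_n)|\varepsilon_t|-\delta_n\le|\widehat\varepsilon_t|\le(1+\delta_n)|\varepsilon_t|+\delta_n\qquad\text{for all }t.$$
The order statistics obey the same bounds. So for each $\gamma\in(0,1)$, with probability tending to one,
$$\{t:|\varepsilon_t|>(1+\gamma)u_n\}\subset\{t:|\widehat\varepsilon_t|>|\widehat\varepsilon|_{(k+1)}\}\subset\{t:|\varepsilon_t|>(1-\gamma)u_n\}.$$
The expected number of lag-$d$ pairs that lie in the largest set but not in the smallest tends to $\lambda\{(1-\gamma)^{-2\alpha}-(1+\gamma)^{-2\alpha}\}$. Letting $\gamma\downarrow0$ shows that, with probability tending to one,
$$N_d=\sum_{t>d}1\{|\varepsilon_t|>u_n,\ |\varepsilon_{t-d}|>u_n\},\qquad d=1,\dots,D.$$

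Call two of these indicators neighbors if they share a date. Each has boundedly many neighbors and is independent of the collection of all others. By Theorem 2 of Arratia et al. (1989), the total variation distance between the indicators and independent Poisson variables with the same means is $O(b_1+b_2)$. Here $b_1$ sums the products of the means of neighbors, and $b_2$ sums the means of the products of distinct neighbors. We have $b_1=O(n(k/n)^4)$ and $b_2=O(n(k/n)^3)$, and both tend to zero. Each of the $D$ sums has mean tending to $\lambda$, which proves (i).

(ii) Let $c$ be the median of $|\varepsilon_1|$. First fix $\delta>0$, and set $s_1=0$ and $s_t=\delta1\{|\varepsilon_{t-1}|>c\}$ for $t\ge2$. Put $r=(1+\delta)^\alpha>1$. For $t\ge3$, as $y\to\infty$,
$$P\{|\widehat\varepsilon_t|>y\}\sim\frac{1+r}2\,\overline G(y).$$
For $y>(1+\delta)c$, the event $|\widehat\varepsilon_{t-1}|>y$ forces $s_t=\delta$. Therefore
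$$P\{|\widehat\varepsilon_t|>y,\ |\widehat\varepsilon_{t-1}|>y\}=\overline G\Big(\frac y{1+\delta}\Big)P\{|\widehat\varepsilon_{t-1}|>y\}\sim\frac{2r}{1+r}P\{|\widehat\varepsilon_t|>y\}^2 .$$

Choose $y_n$ with $P\{|\widehat\varepsilon_3|>y_n\}=k/n$. The numbers of exceedances and of adjacent pairs of exceedances over $(1\pm\gamma)y_n$ are sums of 2-dependent indicators. Their means diverge, and their variances are at most five times their means. Chebyshev's inequality and the same sandwich argument as in (i) give
$$\frac{N_1}{k^2/n}\to\frac{2r}{1+r}>1\qquad\text{in probability.}$$
Hence $\mathcal P_n\ge(k^2/n)(nN_1/k^2-1)^2\to\infty$ in probability. This holds for every fixed $\delta>0$, so it also holds along a sequence $\delta_n\downarrow0$ that decreases slowly enough. ∎
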